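\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\psd}[1]{\mathbb{S}^{#1}_{+}}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\vxc}{vxc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title[Explicit polygons with no small linear description]
{Explicit polygons separating semidefinite programs from linear programs and ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct polygons with $3\cdot 2^n$ vertices which are described exactly by a
semidefinite program of size $6n+4$, while every linear program describing them has size
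$\Omega(\sqrt{2^n/n})$. As an application of the method, we obtain exponential lower
bounds for ReLU classifiers of concentric data, at any depth and with arbitrary real weights.
\end{abstract}

\maketitle

\section{Introduction}

A basic task in the mathematics of deep learning is to determine how economically a
network can describe a given set or function. The objects that a ReLU network describes
exactly are polyhedral, so this task is closely tied to that of describing a polytope by
a small linear program.

In \cite{Ewa25}, Ewald separates concentric data by adding one dimension and truncating
along a polyhedral cone, and observes that this layer stands in for the quadratic feature
map $x\mapsto(x,\|x\|^2)$. We ask what the substitution costs when the feature map is used
repeatedly. For a fair comparison, the target should itself be polyhedral. The question then
leads to two problems from the literature. Can semidefinite programs describe a
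\emph{polytope} exponentially more concisely than linear programs \cite{FGPRT15}? And is
there an efficiently computable piecewise linear function which has no small ReLU network
\cite{HL24}?

We study both problems through one example. Let $T(x)=x^2-20$, write $T^n$ for its $n$-th
iterate, and set
\begin{align}\label{polygon}
  S_n:=\big\{x\in\R: T^n(x)\in\{-5,0,5\}\big\},\qquad
  P_n:=\conv\{(x,x^2):x\in S_n\}.
\end{align}
With the tools of Section \ref{sec:tools}, we prove the following in Section \ref{sec:main}.
\begin{itemize}
\item The polygon $P_n$ has a semidefinite lift of size $6n+4$, and a lift over $O(n^4)$
three-dimensional second-order cones. Every linear lift has size at least
$2^{n/2}/(2\sqrt n)-2$. This answers the first question affirmatively. The lower bound
holds even for virtual extended formulations, which are differences of two linear programs.
\item A ReLU network which classifies the inside and outside of $P_n$, or computes its
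support function, has at least $2^n/(4n)$ nonzero parameters. The support function can be
evaluated with $O(n^2)$ arithmetic operations, comparisons and square roots, so this
answers the second question in that model of computation.
\item The same lower bound holds for a finite concentric data set with rational
coordinates, which $n$ squaring neurons classify.
\end{itemize}

These results concern exact description, and the vertices of $P_n$ are irrational in an
essential way. We obtain no separation for rational or $0/1$ polytopes, and no lower bound
for piecewise linear functions with short rational coefficients.

\subsection*{Related work}
The study of lifts through factorizations goes back to Yannakakis \cite{Yan91}, and was
extended to general cones in \cite{GPT13}. Exponential gaps between the linear and
semidefinite settings were known for nonnegative matrices \cite{FMPTW15} and for the
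approximation of non-polyhedral sets \cite{BFPS15}. For polytopes, the largest earlier gap
known to us is polynomial: Fawzi, Saunderson and Parrilo \cite{FSP16} obtain a ratio
$\Omega(d/\log d)$ in dimension $2d$.

The closest construction to ours is their semidefinite lift of the regular $2^n$-gon
\cite{FSP17}, built on repeated angle doubling. Regular polygons, however, also have linear
lifts of logarithmic size \cite{BN01,FRT12}. Generic polygons need large linear lifts
because of their transcendence degree \cite{FRT12}, but that argument excludes small
semidefinite lifts as well. We use algebraic degree instead, which distinguishes the two
settings. The counting step is the method of Shoup and Smolensky \cite{SS97}; for lower
bounds from independent square roots, see \cite{HM93,BH99}. The arithmetic input is a
theorem of Stoll \cite{Sto92}.

For networks, exponential lower bounds were known under restrictions such as small depth
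\cite{Tel16} or input convexity \cite{HL24,HS26}. Virtual extension complexity was
introduced in \cite{HL24} as a route to unrestricted lower bounds. Recent work
\cite{BHKL26,VEF26} gives upper bounds for it, in particular from efficient optimization
algorithms. Our example shows that a small semidefinite program does not imply such a bound.

\section{Setting and technical tools}\label{sec:tools}

Throughout, $n\geq1$. We consider networks $f:\R^{d}\to\R$ given by
\begin{align}\label{network}
  x^{(0)}=x,\qquad
  x^{(\ell)}=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\ \ (1\leq\ell<L),\qquad
  f(x)=W_Lx^{(L-1)}+b_L,
\end{align}
where $\sigma(u)=\max(u,0)$ acts on each coordinate. Depth and widths are arbitrary. The
\emph{parameters} $\theta\in\R^N$ are the nonzero weights and biases. We say that $f$
\emph{classifies} $(\mathcal X_1,\mathcal X_2)$ if $f\leq0$ on $\mathcal X_1$ and $f>0$ on
$\mathcal X_2$.

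The input space is covered by finitely many full-dimensional polyhedra, on each of which a
fixed set of neurons is active and $f$ is affine. Each coefficient of such an affine
\emph{piece} is a sum, over active paths, of the product of the parameters on the path. It is
therefore the value at $\theta$ of a multilinear polynomial with coefficients in $\{0,1\}$.
We call polynomials of this form \emph{path polynomials}. For fixed $N$ there are finitely
many, and they have degree at most $N$.

Let $K$ be a closed convex cone. A \emph{$K$-lift} of a polytope $P$ is a representation
$P=\pi(K\cap\mathcal A)$, with $\mathcal A$ an affine subspace and $\pi$ an affine map. The
\emph{extension complexity} $\xc(P)$ is the least $m$ for which there is an $\R^m_+$-lift.
Replacing $\R_+^m$ by the cone $\psd m$ of positive semidefinite $m\times m$ matrices
defines $\xc_{\mathrm{psd}}(P)$. The cone $\psd2$ is linearly isomorphic to the
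three-dimensional second-order cone. Following \cite{HL24}, let
\begin{align}
  \vxc(P):=\min\{\xc(Q)+\xc(R): Q,R\text{ polytopes},\ P+Q=R\}\leq\xc(P).
\end{align}

\subsection{Nested gaps}
The sets in \eqref{polygon} satisfy
\begin{align}\label{recursion}
  S_0=\{-5,0,5\},\qquad S_k=\{\pm\sqrt{20+y}:y\in S_{k-1}\}.
\end{align}
By induction, $|S_k|=3\cdot2^k$ and $\{\pm5\}\subset S_k\subset[-5,5]$. For $k\geq1$ it
follows that $\pm\sqrt{15}\in S_k$, and that $15\leq x^2\leq25$ on $S_k$.

A \emph{gap} of $S_k$ is an unordered pair $e=\{\alpha,\beta\}$ of consecutive elements. For
$k\geq 1$, we call $\{\pm\sqrt{15}\}$ the \emph{central} gap. The elements of any other gap
$e$ have the same sign. In that case $T(e)$ is a gap of $S_{k-1}$, because $T$ maps each half
of $S_k$ monotonically and bijectively onto $S_{k-1}$.

Since the parabola is strictly convex, each element of $S_n$ gives a vertex of $P_n$, and
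$P_n$ is the set of $y\in\R^2$ satisfying
\begin{align}\label{edges}
  25-y_2\geq0,\qquad
  y_2-(\alpha+\beta)y_1+\alpha\beta\geq0\quad\text{for all gaps $\{\alpha,\beta\}$ of $S_n$}.
\end{align}

We will deduce the inequality for a gap $e$ from the one for $T(e)$. For the induction to
close, we need to carry along a linear multiplier. Put
\begin{align}
  q_e(x):=(x-\alpha)(x-\beta),\qquad g_{e,t}(x):=(1+tx)\,q_e(x),\qquad |t|\leq\tfrac1{10}.
\end{align}
For such $t$, both coefficients in
\begin{align}\label{multiplier}
  1+tx=\frac{1+5t}{10}\,(5+x)+\frac{1-5t}{10}\,(5-x)
\end{align}
are positive.

\begin{lemma}\label{step}
Let $k\geq1$, let $e=\{\alpha,\beta\}$ be a non-central gap of $S_k$, and let
$|t|\leq\frac1{10}$. There are $\lambda,\mu>0$, $\kappa\geq0$ and $|t'|\leq\frac1{10}$ such
that, as polynomials in $x$,
\begin{align}\label{identity}
  g_{e,t}(x)=\lambda\,g_{T(e),t'}\big(T(x)\big)
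  +\mu\,q_e(x)^2\big((x+\alpha+\beta)^2+\kappa\big).
\end{align}
\end{lemma}

\begin{proof}
Let $s=\alpha+\beta$ and $p=\alpha\beta$. Then $p>0$ and $0<|s|\leq10$, so $|ts|\leq1$. Define
\begin{align}
  \kappa:=p(1-ts)\geq0,\qquad
  D:=s^2-p+tps=\alpha^2+\beta^2+p(1+ts)\geq30.
\end{align}
We have
\begin{align}\label{quartic}
  2ps^2(1+tx)-(x^2+sx+p)(D-x^2)=(x^2-sx+p)\big((x+s)^2+\kappa\big),
\end{align}
since both sides expand to
\[
  x^4+sx^3+(2p-s^2-tps)x^2+(sp-s^3+tps^2)x+p(s^2+p-tps).
\]
Let $t':=-1/(D-20)$, so that $|t'|\leq\frac1{10}$ and $D-x^2=(D-20)(1+t'T(x))$. Moreover,
\[
  q_e(x)(x^2+sx+p)=(x^2-\alpha^2)(x^2-\beta^2)=q_{T(e)}(T(x)).
\]
Multiplying \eqref{quartic} by $q_e(x)=x^2-sx+p$ now gives \eqref{identity}, with
$\mu=1/(2ps^2)$ and $\lambda=(D-20)\mu$.
\end{proof}

\subsection{Counting parameters}
By \eqref{recursion}, the polynomial $T^n$ has $2^n$ distinct real roots, all in $S_n$.
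Let $r:=2^{n-1}$, and let $\xi_1,\dots,\xi_r$ be the positive roots.

We use the following theorem of Stoll \cite{Sto92}: \emph{if $a$ is a negative integer,
$a\equiv0\pmod4$, and $-a$ is not a square, then for every $n$ the Galois group over $\Q$ of
the $n$-th iterate of $x^2+a$ is the $n$-fold wreath power of the group of order two, which
has order $2^{2^n-1}$.} The value $a=-20$ satisfies these hypotheses.

\begin{lemma}\label{independent}
The $2^r$ products $\prod_{i\in I}\xi_i$, for $I\subset\{1,\dots,r\}$, are linearly
independent over $\Q$.
\end{lemma}

\begin{proof}
Let $E_k$ be the splitting field of $T^k$, with $E_0=\Q$. Then
$E_n=E_{n-1}(\xi_1,\dots,\xi_r)$ and $\xi_i^2=20+T(\xi_i)\in E_{n-1}$. Hence the products
span $E_n$ over $E_{n-1}$. Stoll's theorem gives $[E_n:E_{n-1}]=2^r$, so they form a basis.
\end{proof}

The next lemma says that the roots cannot be produced from few parameters by rational
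functions of small degree. The parameters may be arbitrary real numbers.

\begin{lemma}\label{count}
Let $N<2^n/(4n)$, and let $F_i,G_i$, $i=1,\dots,r$, be polynomials in $N$ variables with
rational coefficients and degree at most $2N$. There is $\varepsilon>0$ such that no
$\theta\in\R^N$ satisfies
\begin{align}
  G_i(\theta)\neq0\quad\text{and}\quad
  \left|\frac{F_i(\theta)}{G_i(\theta)}-\xi_i\right|<\varepsilon
  \qquad\text{for all }i.
\end{align}
\end{lemma}

\begin{proof}
The $2^r$ polynomials $\prod_{i\in I}F_i\prod_{i\notin I}G_i$ have degree at most $2rN$.
Since $N\leq r$, we have $2rN+1\leq4r^2=4^n$. Thus they lie in a $\Q$-vector space of
dimension at most
\[
  (2rN+1)^N\leq2^{2nN}<2^r,
\]
and satisfy a nontrivial linear relation with rational coefficients $c_I$. Let
$H(y):=\sum_Ic_I\prod_{i\in I}y_i$. Dividing the relation by $\prod_iG_i(\theta)$ shows that
$H$ vanishes at $(F_i(\theta)/G_i(\theta))_{i}$ whenever this point is defined. By Lemma
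\ref{independent}, $H(\xi_1,\dots,\xi_r)\neq0$, so $H$ has no zero in some neighborhood of
$(\xi_1,\dots,\xi_r)$.
\end{proof}

\subsection{Folding}
This subsection is needed only for the second-order cone lift. For finite sets $X,Y$ and
$M:X\times Y\to\R_+$, the \emph{nonnegative rank} $\rk_+M$ is the least number of products
$a(x)b(y)$, with $a,b\geq0$, whose sum is $M$. It is subadditive, and submultiplicative
under pointwise products. We use the reflection technique of \cite{BN01,FRT12,Hru12}.

\begin{lemma}\label{fold}
Let $0\leq j\leq n$ and $h\in\R$. Let $X,Y\subset\R$ be finite sets such that
$T^i(X\cup Y)\subset[-5,5]$ for $0\leq i\leq j$. Suppose that $T^j\geq h+1$ on $X$ and
$T^j\leq h$ on $Y$. Then $(x-y)^2$ has nonnegative rank $O(n^2)$ on $X\times Y$, with an
absolute implied constant.
\end{lemma}

\begin{proof}
Write $x_i=T^i(x)$ and $y_i=T^i(y)$, and let
\[
  V_i:=1-\frac{(x_i+y_i)^2}{100}
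  =\frac{\big((5-x_i)+(5-y_i)\big)\big((5+x_i)+(5+y_i)\big)}{100}.
\]
This is a sum of four nonnegative products $a(x)b(y)$, each at most $1$. Since
$x_{i+1}-y_{i+1}=(x_i-y_i)(x_i+y_i)$, telescoping gives
\begin{align}\label{telescope}
  (x-y)^2=100^{-j}(x_j-y_j)^2+\sum_{i<j}100^{-i}(x_i-y_i)^2V_i.
\end{align}
We have $x_j-y_j=1+u+v$, where $u=x_j-h-1\geq0$ and $v=h-y_j\geq0$. So the first term of
\eqref{telescope} is the constant $100^{-j}$ plus a function of nonnegative rank at most $3$.

For the other terms, define $\phi_0(z)=z$ and $\phi_{l+1}=|\phi_l|-5\cdot2^{-l-1}$. Then
$|\phi_l|\leq5\cdot2^{-l}$ on $[-5,5]$. Applying the identity
\[
  (z-z')^2=(|z|-|z'|)^2+4\sigma(z)\sigma(-z')+4\sigma(-z)\sigma(z')
\]
a total of $m:=8n$ times, we obtain
\begin{align}\label{folded}
  (x_i-y_i)^2=M_i(x,y)+\big(\phi_m(x_i)-\phi_m(y_i)\big)^2,\qquad \rk_+M_i\leq2m.
\end{align}
Substitute this into \eqref{telescope}. The terms containing $M_i$ have total nonnegative
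rank at most $8mn$. The last squares in \eqref{folded} contribute at most $16n$ products
$a(x)b(y)$ of arbitrary sign, each bounded in absolute value by $\delta:=25\cdot4^{-m}$.

Each such product can be written as $\delta\tilde a(x)\tilde b(y)$ with
$|\tilde a|,|\tilde b|\leq1$. Then
\[
  \delta+ab=\tfrac\delta2(1+\tilde a)(1+\tilde b)+\tfrac\delta2(1-\tilde a)(1-\tilde b)
\]
has nonnegative rank at most $2$. Since $16n\delta=400n\cdot65536^{-n}\leq100^{-n}$, the
constant $100^{-j}$ supplies all the required copies of $\delta$. Altogether, the
nonnegative rank is at most $8mn+32n+4$.
\end{proof}

\section{Application to lifts and binary classification}\label{sec:main}

We first construct the small lifts. The semidefinite one is a chain of moment relaxations
in the sense of \cite{Las01}, with one link for each application of $T$.

\begin{prop}\label{sdp}
The polygon $P_n$ has a lift over $(\psd4)^n\times\R_+^{2n+4}$, defined by equations with
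integer coefficients. In particular, $\xc_{\mathrm{psd}}(P_n)\leq6n+4$.
\end{prop}

\begin{proof}
The unknowns are three numbers $w_{-5},w_0,w_5\geq0$ with sum $1$, and linear functionals
$\Lambda_1,\dots,\Lambda_n$ on the polynomials of degree at most $6$. Set
$\Lambda_0(g):=\sum_{z\in S_0}w_zg(z)$. For $k=1,\dots,n$, impose
\begin{align}
  \big(\Lambda_k(x^{i+j})\big)_{0\leq i,j\leq3}&\in\psd4,\label{c1}\\
  \Lambda_k\big((5\pm x)(x^2-15)\big)&\geq0,\label{c2}\\
  \Lambda_k\big((x^2-20)^i\big)&=\Lambda_{k-1}(x^i),\qquad i=0,1,2,3.\label{c3}
\end{align}
Impose also $\Lambda_n(25-x^2)\geq0$. Take as coordinates the $n$ Hankel matrices, the three
numbers $w_z$, and the slacks of the $2n+1$ scalar inequalities. The feasible set is then an
affine section of the stated cone. Let $C$ be its image under the map
$(\Lambda_n(x),\Lambda_n(x^2))$. We claim that $C=P_n$.

For $z\in S_n$, let $\Lambda_k$ be evaluation at $T^{n-k}(z)\in S_k$, for $0\leq k\leq n$.
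All the constraints hold, so $(z,z^2)\in C$. Since $C$ is convex, $P_n\subset C$.

Conversely, fix a feasible point. We show by induction on $k$ that
\begin{align}\label{induction}
  \Lambda_k(g_{e,t})\geq0\qquad\text{for every gap $e$ of $S_k$ and all }|t|\leq\tfrac1{10}.
\end{align}
For $k=0$, this holds because $g_{e,t}\geq0$ on $S_0$. Let $k\geq1$. If $e$ is central, then
$q_e=x^2-15$, and \eqref{induction} follows from \eqref{multiplier} and \eqref{c2}.
Otherwise, Lemma \ref{step} and \eqref{c3} give
\[
  \Lambda_k(g_{e,t})=\lambda\,\Lambda_{k-1}(g_{T(e),t'})
  +\mu\,\Lambda_k\Big(\big((x+\alpha+\beta)q_e\big)^2\Big)+\mu\kappa\,\Lambda_k(q_e^2).
\]
The first term is nonnegative by induction. The other two are nonnegative by \eqref{c1},
which says that $\Lambda_k(g^2)\geq0$ whenever $\deg g\leq3$. This proves \eqref{induction}.

By \eqref{c3}, $\Lambda_n(1)=1$. Thus \eqref{induction} with $k=n$ and $t=0$, together with
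$\Lambda_n(25-x^2)\geq0$, gives all the inequalities \eqref{edges}. Hence $C\subset P_n$.
Placing the factors of the cone along a block diagonal gives matrices of size $6n+4$.
\end{proof}

At a polynomial cost, the blocks can be reduced to size two.

\begin{prop}\label{socp}
The polygon $P_n$ has a lift over $(\psd2)^m$ with $m=O(n^4)$.
\end{prop}

\begin{proof}
The slack of the vertex $(x,x^2)$ in the inequality for a gap $e$ is $q_e(x)$. We will write
this function of $(x,e)$ as a sum of $O(n^4)$ terms $\tr(A(x)B(e))$, with
$A(x),B(e)\in\psd2$. Call such terms \emph{elementary}. For $a,b\geq0$ and arbitrary
functions $u,v$, both $a(x)b(e)$ and $a(x)b(e)(u(x)-v(e))^2$ are elementary. For the latter,
take
\[
  A=a\,(1,u)^{\top}(1,u),\qquad B=b\,(-v,1)^{\top}(-v,1).
\]

For a gap $e$ of $S_n$, let $j$ be the first index $j<n$ for which $T^j(e)$ is central, or
$j=n$ if there is none. Group the gaps according to $j$ and $T^j(e)$. There are at most $n+2$
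groups, since $S_0$ has two gaps.

Fix one group. Write $x_i,\alpha_i,\beta_i$ for the images of $x,\alpha,\beta$ under $T^i$,
and name the endpoints so that $\alpha_j<\beta_j$. The numbers $\alpha_j,\beta_j$ are
constant on the group, and $\beta_j-\alpha_j\geq5$. Applying Lemma \ref{step} $j$ times,
starting with $t=0$, gives
\begin{align}\label{unrolled}
\begin{split}
  q_e(x)={}&\lambda(1+t x_j)(x_j-\alpha_j)(x_j-\beta_j)\\
  &+\sum_{i<j}\mu_i\,(x_i-\alpha_i)^2(x_i-\beta_i)^2\big((x_i+s_i)^2+\kappa_i\big).
\end{split}
\end{align}
Here $s_i=\alpha_i+\beta_i$, and the numbers $\lambda,\mu_i,\kappa_i\geq0$ and
$|t|\leq\frac1{10}$ depend only on $e$. The first term has nonnegative rank at most $2$ by
\eqref{multiplier}.

For $i<j$, the gap $T^i(e)$ is non-central, so $|s_i|\geq2\sqrt{15}>5$. Consequently
\[
  |x_i+s_i|=(|s_i|-5)+\big(5+\operatorname{sign}(s_i)\,x_i\big)
\]
is a combination of $1$, $5+x_i$ and $5-x_i$, with nonnegative coefficients depending only
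on $e$. Hence $(x_i+s_i)^2+\kappa_i$ has nonnegative rank at most $10$.

Now split $S_n$ into the parts $\{x_j\geq\beta_j\}$ and $\{x_j\leq\alpha_j\}$. On the first
part, Lemma \ref{fold}, with $j-i$ in place of $j$ and $h=\alpha_j$, shows that
$(x_i-\alpha_i)^2$ has nonnegative rank $O(n^2)$. Keeping $(x_i-\beta_i)^2$ as the squared
factor, we express the $i$-th summand of \eqref{unrolled} by $O(n^2)$ elementary terms. On
the second part, exchange the roles of $\alpha$ and $\beta$.

Extend all terms by zero, and sum over $i$, the two parts, and the groups. One more term
accounts for the slack $25-x^2$ of the top edge. Write the inequalities \eqref{edges} as
$\ell_e(y)\geq0$, where $e$ now ranges over all edges. We have found $m=O(n^4)$ and matrices
in $\psd2$ such that
\[
  \ell_e(x,x^2)=\sum_{\nu=1}^m\tr\big(A_\nu(x)B_\nu(e)\big)\qquad(x\in S_n).
\]

To conclude, we argue as in \cite{Yan91,GPT13}. Consider the set of $y\in\R^2$ for which
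there are $A_1,\dots,A_m\in\psd2$ with $\ell_e(y)=\sum_\nu\tr(A_\nu B_\nu(e))$ for all $e$.
This set is convex, contains every vertex of $P_n$, and satisfies \eqref{edges}. It therefore
equals $P_n$. The equations for two adjacent edges determine $y$ as an affine function of
$(A_\nu)_\nu$, so we have a lift.
\end{proof}

We turn to the lower bounds. In each case, a small description would express the roots
$\xi_i$ in a way that Lemma \ref{count} excludes.

\begin{prop}\label{lp}
We have $(\vxc(P_n)+2)^2\geq2^n/(4n)$.
\end{prop}

\begin{proof}
Suppose that a polytope in $\R^2$ is the affine image of $\{z\in\R^m_+:Az=b\}$. We may assume
that the rows of $A$ are independent. Then $A$, $b$ and the affine map together have at most
$(m+1)(m+2)$ entries. The preimage of a vertex is a nonempty face of a pointed polyhedron,
so it contains a basic feasible solution. By Cramer's rule, each coordinate of the vertex
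is a quotient of integer polynomials in these entries. The numerator has degree at most
$m+1$, and the denominator is a nonzero minor of $A$, of degree at most $m$.

Now let $P_n+Q=R$, with $\xc(Q)=m_1$, $\xc(R)=m_2$ and $m_1+m_2=m$. The two lifts have at most
\[
  (m_1+1)(m_1+2)+(m_2+1)(m_2+2)\leq(m+2)^2=:N
\]
entries in total. Maximizing a generic linear functional from the normal cone of
$(\xi_i,\xi_i^2)$ shows that this point is a vertex of $R$ minus a vertex of $Q$. Hence each
$\xi_i$ is a quotient of integer polynomials of degree at most $m+1\leq2N$ in the entries,
with nonzero denominator. Lemma \ref{count} gives $N\geq2^n/(4n)$.
\end{proof}

Next, label points of the line by the sign of $T^n$. The two classes occupy alternating
concentric bands. They are classified by $T^n$ itself, which is a network of width one with
$n$ squaring neurons.

\begin{prop}\label{data}
There are finite sets $\mathcal X_1\subset\Q\cap\{T^n<0\}$ and
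$\mathcal X_2\subset\Q\cap\{T^n>0\}$, with at most $2^n$ points in total, such that every
ReLU network classifying $(\mathcal X_1,\mathcal X_2)$ has at least $2^n/(4n)$ parameters.
\end{prop}

\begin{proof}
There are finitely many choices of $N<2^n/(4n)$ and of path polynomials $-F_i,G_i$,
$i=1,\dots,r$, in $N$ variables. Choose $\varepsilon>0$ such that Lemma \ref{count} holds for
all of them. Each $\xi_i$ is a simple root of $T^n$, so there are two rational points within
distance less than $\varepsilon$ of $\xi_i$ at which $T^n$ has opposite signs. These points
form the data set.

Let $f$ classify the data. On the segment joining the $i$-th pair, $f$ passes from a
nonpositive value to a positive one. Hence some nonconstant piece $u_ix+v_i$ of $f$ has its
zero on this segment, and $|-v_i/u_i-\xi_i|<\varepsilon$. As $u_i$ and $v_i$ are values of
path polynomials at $\theta$, the choice of $\varepsilon$ forces $N\geq2^n/(4n)$.
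\end{proof}

The difficulty comes from the positions of the bands: $2^n$ equally spaced alternating
bands are classified with $O(n)$ parameters \cite{Tel16}. The proof gives no polynomial
bound on the bit length of the data points.

We can now state the main result.

\begin{thm}\label{main}
For every $n\geq1$, the polygon $P_n$ has $3\cdot2^n$ vertices and satisfies
\begin{align}
  \xc_{\mathrm{psd}}(P_n)\leq6n+4,\qquad
  \xc(P_n)\geq\vxc(P_n)\geq\frac{2^{n/2}}{2\sqrt n}-2.
\end{align}
It also has a lift over $O(n^4)$ three-dimensional second-order cones. Moreover, a ReLU
network \eqref{network}, of any depth and with arbitrary real weights, has at least
$2^n/(4n)$ parameters if it classifies $(P_n,\R^2\setminus P_n)$, or if it computes the
support function $h_n(c)=\max_{y\in P_n}\langle c,y\rangle$.
\end{thm}

\begin{proof}
The statements about lifts are Propositions \ref{sdp}, \ref{socp} and \ref{lp}. Let $f$ be a
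network with $N$ parameters.

Suppose $f=h_n$. On the interior of the normal cone of the vertex $(\xi_i,\xi_i^2)$, the
gradient of $f$ is that vertex. Each $\xi_i$ is therefore the value of a path polynomial, and
Lemma \ref{count} with $G_i=1$ gives $N\geq2^n/(4n)$.

Suppose instead that $f$ classifies $(P_n,\R^2\setminus P_n)$. By continuity, $f$ vanishes on
the boundary of $P_n$. Since $f$ has finitely many pieces, for each edge there is a piece
which adjoins a nondegenerate segment of that edge from the outside. This affine function
vanishes on the segment and is positive at nearby exterior points, so its zero set is the
line through the edge. Each vertex is the intersection of two such lines. By Cramer's rule,
each $\xi_i$ is a quotient of $2\times2$ determinants of path polynomials, up to sign, with
nonzero denominator. These determinants have degree at most $2N$, so Lemma \ref{count} again
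gives $N\geq2^n/(4n)$.
\end{proof}

\begin{remark}
The support function is easy to evaluate. By \eqref{recursion}, the $i$-th smallest element
of $S_n$ is obtained with $n$ square roots. If $c_2\geq0$, the maximum of $c_1x+c_2x^2$ on
$S_n$ is attained at $5$ or $-5$. If $c_2<0$, it is attained at an element nearest to
$-c_1/(2c_2)$, which binary search finds in $O(n)$ steps. This uses $O(n^2)$ arithmetic
operations, comparisons and square roots.
\end{remark}

\begin{remark}
The lower bounds for classifiers and for linear lifts are nearly sharp. Summing
$\sigma(-\ell_e)$ over the edges classifies $P_n$ with one hidden layer and $O(2^n)$
parameters, so depth saves at most a factor $O(n)$. Also, $P_n$ is projectively equivalent
to a polygon inscribed in a circle, and such polygons with $v$ vertices have extension
complexity $O(\sqrt v)$ \cite{KSZ22}. Thus $\xc(P_n)$ and $\vxc(P_n)$ both equal $2^{n/2}$
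up to a factor $O(\sqrt n)$.
\end{remark}

\end{document}
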